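\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbT}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\Ue}{\mathcal U^{\mathrm{el}}}
\newcommand{\PrM}{\mathfrak P}
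\newcommand{\vv}{\mathbf v}
\newcommand{\ett}{\mathbf 1}
\newcommand{\up}[1]{\lceil #1\rceil_n}

\begin{document}

\title{Impulse Control Under Nonlinear Expectation\\ Beyond Fixed Costs and Uniform Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zero-sum game in which one player applies impulses to a path-dependent system and the other selects its law from a non-dominated family that depends on the impulses. This game is known to have a value when the data are bounded and uniformly continuous and the intervention costs are bounded away from zero. We assume that the family has an analytic graph, is stable under conditioning and pasting, and does not explode, and that the total cost is non-negative, Borel and satisfies an integrability condition. We prove that the game has a value and that dynamic programming holds under either of two further conditions. The first is that short delays of the interventions cost little. The second is that the cost is bounded and upper semicontinuous for each number of impulses, and the family is compact-valued and upper hemicontinuous. Neither condition requires an intervention cost, and the first requires no continuity in the path. For bounded, uniformly continuous data we find the exact threshold: lower bounds $\delta_j\geq0$ on the cost of the $j$th intervention guarantee a value if and only if $\sum_j\delta_j=\infty$.

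The results apply to additive impulses with Borel path-dependent costs when the family does not depend on the impulses, and to stochastic differential games with bounded continuous coefficients and convex sets of characteristics.
\end{abstract}

\section{Introduction}
A controller observes a continuous path $B$ and applies an impulse control $u=(\tau_j,\beta_j)_{j=1}^N$. An adversary chooses the law of $B$ from a set $\mcP(u)$, which depends on the interventions and need not be dominated. The controller pays $\Phi(B,u)$, and the standard example is
\begin{align}\label{eq:additive}
\Phi(B,u)=\varphi(B,u)+\sum_{j=1}^N c\big(B,(\tau_i,\beta_i)_{i=1}^j\big).
\end{align}
An infinite sequence of interventions costs $+\infty$. We ask when this game has a value, that is, when
\begin{align}\label{eq:game}
\inf_{u}\sup_{\Prob\in\mcP(u)}\E^{\Prob}[\Phi(B,u)]=\sup_{S}\inf_{u}\E^{S(u)}[\Phi(B,u)],
\end{align}
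where $S$ runs over the non-anticipative maps with $S(u)\in\mcP(u)$.

Perninge \cite{P22} proved \eqref{eq:game} and a dynamic programming principle (DPP). He assumed that the impulse set is compact, that $\varphi$ and $c$ are bounded and uniformly continuous, that the nonlinear expectation of the cost is uniformly continuous in the past, and that $c\geq\delta>0$. In his proof, the bound on $c$ makes the problems with at most $k$ interventions converge uniformly, and continuity allows nearly optimal controls to be pasted. Without these hypotheses the truncated values may converge to the wrong limit (Remark~\ref{rem:trunc}), so another method is needed.

Our standing assumptions are structural. The family of measures has an analytic graph, is stable under conditioning and pasting, and does not explode. The cost $\Phi$ is non-negative and Borel, and it satisfies an integrability condition that is automatic in \eqref{eq:additive} when $\varphi$ is bounded and $c\geq0$. The impulse set is a Polish space. Within this setting we prove three things.

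First, in Theorem~\ref{thm:main} we show that \eqref{eq:game} holds, and that the value is the largest universally measurable solution of the DPP, under either of the following conditions. They are stated precisely in Definition~\ref{def:DK}.
\begin{itemize}
\item[(D)] A short delay of the next intervention costs little.
\item[(K)] For each number of impulses, $\Phi$ is bounded and upper semicontinuous, and the sets of measures are weakly compact and upper hemicontinuous in the past.
\end{itemize}
Neither condition needs a positive intervention cost. Condition (D) compares two controls after one and the same past, and it admits unbounded costs that are only Borel in the path. Under (K) the adversary has an optimal strategy. For the controller we obtain $\eps$-optimal controls, and we do not claim that optimal ones exist.

Second, we determine how much intervention cost is needed under the boundedness and continuity hypotheses of \cite{P22}. If the $j$th intervention costs at least $\delta_j\geq0$ and $\sum_j\delta_j=\infty$, then (D) holds. For every summable sequence $(\delta_j)$ there is such a game without a value (Theorem~\ref{thm:threshold}). Thus Theorem~\ref{thm:main} contains the value theorem of \cite{P22}, with one proviso: we take the graph of the family to be analytic jointly in time, path and impulses (Remark~\ref{rem:compare}). The example also shows that the alternative ``(D) or (K)'' cannot be omitted.

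Third, we verify the conditions in two classes of games. Condition (D) covers additive impulses with Borel path-dependent costs when the ambiguity does not depend on the impulses. Condition (K) covers path-dependent stochastic differential games (SDGs) whose drift and volatility are bounded and continuous and generate convex sets of characteristics. The SDG in \cite{P22} needs no convexity, but it has no drift, Lipschitz coefficients, a positive definite volatility from which the control can be recovered, and a fixed cost. We need none of these four restrictions.\\

\textbf{Related literature} The closest work is \cite{P22}. It builds on the tower property of Nutz and van Handel \cite{NvH} and on robust optimal stopping \cite{NZ}; see also \cite{BY}. Controller-stopper games with degenerate Lipschitz dynamics were treated recently in \cite{P26a,P26b}. Non-Markovian impulse control under a single measure goes back to \cite{DHH}, and a dominated robust version is solved in \cite{P21a}. Markovian games with impulse or switching control are studied in \cite{Cosso,BCP,Azimzadeh,P21b,P25}. In \cite{Azimzadeh} the controller commits in advance to a bound on the number of impulses, and in \cite{P25} the costs are bounded away from zero. Condition (D) is an abstract form of a device from this literature, where the impulses in a short interval are moved to its right end; see, for example, \cite{Cosso}.

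In place of truncation we iterate an operator through the countable ordinals. This idea comes from discrete-time gambling and game theory, as does the use of inductive definability and separation theorems to retain measurability; see Dellacherie \cite{Del}, Dubins, Maitra, Purves and Sudderth \cite{DMPS}, and Maitra and Sudderth \cite{MS}. The iteration solves the problem for a class of elementary controls. The remaining work is to construct a strategy that secures the same amount against all controls in continuous time. As in \cite{NZ,P22}, the construction starts from measures pasted along a time grid. Compactness of sets of semimartingale laws, as used in (K), is studied by Criens and Niemann \cite{CN}.\\

\textbf{Outline} Section~\ref{sec:prel} sets up the game and collects tools. Section~\ref{sec:dpp} treats elementary controls without any regularity assumption, and Section~\ref{sec:value} proves the main theorem. Section~\ref{sec:verif} concerns uniqueness and the threshold for the costs. The applications are in Section~\ref{sec:sdg}.

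\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Fix $T\in(0,\infty)$ and a dimension $d$.
\begin{itemize}
\item $\Omega:=\{\omega\in C([0,T];\R^d):\omega_0=0\}$ carries the supremum norm, the canonical process $B$ and its raw filtration $(\mcF_t)$. We put $\Omega^{t,\omega}:=\{\omega':\omega'=\omega\text{ on }[0,t]\}$. The space $\PrM(\Omega)$ of probability measures has the weak topology.
\item $\mcT_t$ and $\bar\mcT_t$ are the sets of stopping times with values in $[t,T]$ and in $[t,T]\cup\{\infty\}$. For $\eta\in\mcT_0$, the $\sigma$-field $\mcF_\eta$ is generated by $B_{\cdot\wedge\eta}$. Hence $\mcF_\eta$-measurable functions are constant on each $\Omega^{\eta(\omega),\omega}$ (Galmarino's test).
\item $\Prob^\omega_\eta$ is a regular conditional distribution of $\Prob$ given $\mcF_\eta$. For an $\mcF_\eta$-measurable kernel $\nu$ with $\nu(\omega)$ carried by $\Omega^{\eta(\omega),\omega}$, we let $\Prob\otimes_\eta\nu:=\int\nu(\omega)\Prob(d\omega)$. If $\nu$ is only a universally measurable function of $B_{\cdot\wedge\eta}$, we first modify it on a $\Prob$-null set.
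\item $U$ is a Polish space with metric $d_U$, and $U_0$ is a fixed countable dense subset. We let $D^\kappa$ be the space of sequences $\vv=(t_j,b_j)_{j=1}^\kappa$ with $0\leq t_1\leq\dots\leq t_\kappa\leq T$ and $b_j\in U$, and $\mcD$ the disjoint union of the $D^\kappa$, $\kappa\geq0$. The first $j\wedge\kappa$ terms of $\vv$ form $[\vv]_j$, and $\circ$ denotes concatenation.
\item A \emph{history} is a triple $h=(t,\omega,\vv)$ with $\omega=\omega_{\cdot\wedge t}$ and no time in $\vv$ exceeding $t$. Histories with $\vv\in D^\kappa$ form a closed subset $H^\kappa$ of $[0,T]\times\Omega\times D^\kappa$, and $H$ is the disjoint union of the $H^\kappa$. A path written inside a history is understood to be stopped. The components of $h$ are always called $(t,\omega,\vv)$, and $h\circ b:=(t,\omega,\vv\circ(t,b))$.
\item $\mcU_t$ is the set of controls $u=(\tau_j,\beta_j)_{j\geq1}$, where $\tau_j\in\bar\mcT_t$ is non-decreasing in $j$ and $\beta_j$ is $U$-valued and $\mcF_{\eta_j}$-measurable, with $\eta_j:=\tau_j\wedge T$. We identify $u$ with its first $N:=\#\{j:\tau_j\leq T\}$ terms. The controls with $N\leq k$ form $\mcU^k_t$, and $\emptyset$ is the control with $N=0$. Replacing each $\tau_j$ by $\tau_j\vee s$ gives the control $u\vee s$. Given $h$ and $u$, we put $h_0:=h$ and $h_j:=(\eta_j,B,\vv\circ[u]_j)$.
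\item $\bbT^n:=\{i2^{-n}T:0\leq i\leq 2^n\}$, $\bbT:=\bigcup_n\bbT^n$ and $\up t:=\min(\bbT^n\cap[t,T])$.
\item For a function that is bounded below but possibly not measurable, $\E^\Prob$ is the upper integral.
\end{itemize}

For each $h\in H$ we are given a non-empty set $\mcP(h)\subset\PrM(\Omega)$ of measures carried by $\Omega^{t,\omega}$. These are the laws available to the adversary if there is no further intervention. We write $\mcE_h[\xi]:=\sup_{\Prob\in\mcP(h)}\E^\Prob[\xi]$. After each intervention the adversary chooses again.

\begin{defn}\label{def:resp}
A \emph{response} to $u\in\mcU_t$ at $h$ is a sequence $(\Prob_j)_{j\geq0}$ in $\PrM(\Omega)$ with $\Prob_0\in\mcP(h)$ such that, for $j\geq1$,
\begin{align}\label{eq:resp}
\Prob_j=\Prob_{j-1}\text{ on }\mcF_{\eta_j},\qquad (\Prob_j)^{\omega'}_{\eta_j}\in\mcP(h_j(\omega'))\text{ for $\Prob_j$-a.e.\ }\omega'.
\end{align}
An \emph{outcome} of the response is a $\Prob\in\PrM(\Omega)$ with
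\begin{align}\label{eq:outcome}
\Prob=\Prob_j\text{ on }\mcF_{\eta_{j+1}},\qquad j\geq0.
\end{align}
The outcomes of all responses form $\mcP(h,u)$. The set $\mcP^S(h)$ of \emph{strategies} consists of the maps $S$ on $\mcU_t$ with $S(u)\in\mcP(h,u)$ such that $S(u)=S(\tilde u)$ on $\mcF_\eta$ whenever $u$ and $\tilde u$ make the same interventions strictly before $\eta\in\mcT_t$.
\end{defn}

The cost is a function $\Phi:\Omega\times\mcD\to[0,\infty)$, extended by $+\infty$ to infinite sequences. We set
\begin{align*}
J(h,u):=\sup_{\Prob\in\mcP(h,u)}\E^\Prob[\Phi(B,\vv\circ u)],\qquad G(h):=J(h,\emptyset)=\mcE_h[\Phi(B,\vv)].
\end{align*}
The quantity $J(h,u)$ is \emph{local}: it depends only on the restriction of $u$ to $\Omega^{t,\omega}$. It is therefore defined whenever $\tau_1\geq t$ on that set. Deleting the first term of a response shows that
\begin{align}\label{eq:impulse}
J(h,(t,b)\circ u)=J(h\circ b,u).
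\end{align}

\begin{defn}\label{def:el}
The \emph{elementary} controls form the smallest family of sets $\Ue_t\subset\mcU_t$, $t\in[0,T]$, such that:
\begin{enumerate}[(E1)]
\item $\emptyset\in\Ue_t$;
\item $(t,b)\circ u\in\Ue_t$ if $b\in U_0$ and $u\in\Ue_t$;
\item $\Ue_s\subset\Ue_t$ if $s\in\bbT$ and $s\geq t$;
\item if $(A_i)$ is a countable $\mcF_t$-measurable partition of $\Omega$ and $u_i\in\Ue_t$, then the control equal to $u_i$ on $A_i$ belongs to $\Ue_t$.
\end{enumerate}
\end{defn}

A property preserved by these four rules holds for all elementary controls. For instance, $N$ is finite on every path, although it need not be bounded. The upper, lower and elementary values are
\begin{align*}
Y(h):=\inf_{u\in\mcU_t}J(h,u),\qquad Z(h):=\sup_{S\in\mcP^S(h)}\inf_{u\in\mcU_t}\E^{S(u)}[\Phi(B,\vv\circ u)],\qquad W(h):=\inf_{u\in\Ue_t}J(h,u).
\end{align*}
Clearly $Z\leq Y\leq W\leq G$. We also put $Y^k(h):=\inf_{u\in\mcU^k_t}J(h,u)$.

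\subsection{Assumptions}
The next two assumptions are in force in Sections~\ref{sec:prel}--\ref{sec:verif}.

\begin{ass}\label{ass:P}
For all $h\in H$, $\Prob\in\mcP(h)$ and $\eta\in\mcT_t$:
\begin{enumerate}[a)]
\item The graph $\{(h',\Prob'):h'\in H,\ \Prob'\in\mcP(h')\}$ is analytic.
\item $\Prob^{\omega'}_\eta\in\mcP(\eta(\omega'),\omega',\vv)$ for $\Prob$-a.e.\ $\omega'$.
\item $\Prob\otimes_\eta\nu\in\mcP(h)$ if $\nu$ is $\mcF_\eta$-measurable and $\nu(\omega')\in\mcP(\eta(\omega'),\omega',\vv)$ for $\Prob$-a.e.\ $\omega'$.
\item Every response is a tight sequence (non-explosion).
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:cost}
$\Phi$ is Borel and $G$ is finite. If $\Prob\in\mcP(h,u)$ and $\E^\Prob[\Phi(B,\vv\circ u)]<\infty$, then
\begin{align}\label{eq:transv}
\liminf_{k\to\infty}\E^\Prob\big[\ett_{[N\geq k]}G(h_k)\big]=0.
\end{align}
\end{ass}

We call $\Phi$ \emph{additive} if it has the form \eqref{eq:additive} with $\varphi,c\geq0$ Borel and $c(\cdot,\vv)$ being $\mcF_{t_\kappa}$-measurable for $\vv\in D^\kappa$. Since a finite expected cost forces $N<\infty$ a.s., Assumption~\ref{ass:cost} holds for every bounded Borel $\Phi$. It also holds for additive $\Phi$ with bounded $\varphi$, because then $G(h_k)\leq\sup\varphi+\Phi(B,\vv\circ u)$.

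\begin{defn}\label{def:DK}
Conditions (D) and (K) are as follows.
\begin{itemize}
\item[(D)] There are universally measurable $e_n:H\to[0,\infty]$, with $e_n\to0$ pointwise and $\mcE_h[e_n(\eta,B,\vv)]\leq e_n(h)$ for all $h$ and $\eta\in\mcT_t$, that have the following property. For all $n\geq1$, $h\in H$, $b\in U$ and $u\in\Ue_t$ there is a $\tilde u\in\Ue_{\up t}$ with
\begin{align*}
J(h,\tilde u)\leq J(h,(t,b)\circ u)+e_n(h).
\end{align*}
\item[(K)] $\Phi$ is bounded and upper semicontinuous on each $\Omega\times D^\kappa$. If $h^i\to h$ in $H$ and $\Prob^i\in\mcP(h^i)$, then a subsequence of $(\Prob^i)$ converges to an element of $\mcP(h)$.
\end{itemize}
\end{defn}

\begin{rem}\label{rem:compare}
In \cite{P22} the sets of measures are postulated for all controls. By Assumption~2.5(b),(d) of that paper their members are outcomes, and by its Assumptions~2.4 and 2.5(c),(d) every outcome is a member. Tightness follows from the bound on small increments in its Assumption~2.9, by Aldous' criterion. We ask for more in one respect: analyticity is required there along each fixed stopping time and control, and here jointly in $h$.

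The other differences are conventions. We do not shift paths to time zero, our values include the cost of past interventions, and a bounded $\varphi$ is made non-negative by adding a constant. We also permit interventions at $T$. These are never useful under the terminal condition of \cite{P22}, which we do not impose.
\end{rem}

\subsection{Analytic sets and inductive definitions}
A function $f$ from a Polish space to $[0,\infty]$ is upper semi-analytic (u.s.a.) if every set $\{f>r\}$ is analytic. We use the following facts from \cite[Section~7.7]{BS}. The class of u.s.a.\ functions is closed under sums, countable infima, products with non-negative Borel functions and Borel substitutions. If $f(x,y)$ is u.s.a., so is $(x,\mu)\mapsto\int f(x,y)\mu(dy)$. If $A$ is analytic with non-empty sections $A_x$, then $f^*(x):=\sup_{y\in A_x}f(x,y)$ is u.s.a. For $\eps>0$ there is then a universally measurable $y(x)\in A_x$ with $f(x,y(x))\geq(f^*(x)-\eps)\wedge\eps^{-1}$. The truncation by $\eps^{-1}$ can be dropped where $f^*$ is finite, and $y(x)$ can be taken to be a maximizer wherever one exists.

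In particular there exist \emph{selectors}, by which we mean universally measurable maps $\nu$ on $H$ with $\nu(h)\in\mcP(h)$.

Novikov's separation theorem \cite[Theorem~28.5]{Kechris} states that if countably many coanalytic sets $C_i$ cover a Polish space, then there is a Borel partition $(A_i)$ with $A_i\subset C_i$. We need one more separation result, of the type studied in \cite{Del}.

\begin{lem}\label{lem:reflect}
Let $f:\Omega\to[0,\infty]$ be u.s.a., and let $K\subset\PrM(\Omega)\times[0,\infty]$ be analytic with $\int f\,d\mu\leq r$ for all $(\mu,r)\in K$. Then some Borel function $\tilde f\geq f$ satisfies the same inequalities.
\end{lem}

\begin{proof}
Let $\lambda$ be Lebesgue measure. Call $E\subset\Omega\times\R_+$ small if its outer $\mu\otimes\lambda$-measure is at most $r$ for all $(\mu,r)\in K$. If $A$ is an analytic subset of the product of a Polish space with $\Omega\times\R_+$, then $(y,\mu)\mapsto(\mu\otimes\lambda)(A_y)$ is u.s.a. Hence $\{y:A_y\text{ is small}\}$ is coanalytic. For a property of this kind, the first reflection theorem \cite[Theorem~35.10]{Kechris} states that every analytic set with the property has a Borel superset with the property. Let $E$ be a small Borel superset of $\{(\omega,x):0\leq x<f(\omega)\}$ and put $\tilde f(\omega):=\lambda(E_\omega)$.
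\end{proof}

Let $\Psi$ be a monotone map on the subsets of a Polish space $\mathbb X$, with iterates $\Psi^\alpha:=\Psi(\bigcup_{\alpha'<\alpha}\Psi^{\alpha'})$ and least fixed point $\Psi^\infty$. It \emph{respects coanalytic sets} if $\{(y,x):x\in\Psi(C_y)\}$ is coanalytic for every Polish $\mathbb Y$ and every coanalytic $C\subset\mathbb Y\times\mathbb X$.

\begin{thm}[Moschovakis {\cite[7C.8]{Mosch}}, Cenzer and Mauldin \cite{CM}; see \cite{DMPS,MS} for this form]\label{thm:ind}
If $\Psi$ respects coanalytic sets, then $\Psi^\infty$ is coanalytic and is the union of the $\Psi^\alpha$ over the countable ordinals $\alpha$.
\end{thm}

It follows that every analytic $A\subset\Psi^\infty$ lies in $\Psi^\alpha$ for a single countable $\alpha$. To see this, add an isolated point $*$ to $\mathbb X$. Apply the theorem to the map that sends $E$ to $\Psi(E\cap\mathbb X)$, with $*$ added exactly when $A\subset E$. This map respects coanalytic sets, so $*$ enters at a countable stage.

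\subsection{Strategies and the tower property}

\begin{lem}\label{lem:strat}
Every response has a unique outcome under which $B_{\cdot\wedge\eta_j}\to B$ a.s. Given selectors $(\nu_j)_{j\geq0}$, let $S(u)$ be this outcome for the response
\begin{align*}
\Prob_0:=\nu_0(h),\qquad\Prob_j:=\Prob_{j-1}\otimes_{\eta_j}\nu_j(h_j).
\end{align*}
Then $S\in\mcP^S(h)$.
\end{lem}

\begin{proof}
By Kolmogorov's extension theorem there are random paths $(X^j)_{j\geq1}$ such that $(X^1,\dots,X^j)$ has the law of $(B_{\cdot\wedge\eta_1},\dots,B_{\cdot\wedge\eta_j})$ under $\Prob_j$. Let $w_r$ be the modulus of continuity of a path at scale $r$. Since $X^j$ is a stopped version of $X^{j+1}$, the sequence $w_r(X^j)$ is non-decreasing. The probability that $\sup_jw_r(X^j)>\eps$ is therefore at most $\sup_j\Prob_j[w_r(B)>\eps]$, which tends to $0$ with $r$ by tightness. So the $X^j$ are a.s.\ equicontinuous, and as they extend one another they converge uniformly to some $X$. By Galmarino's test, $X_{\cdot\wedge\eta_j(X)}=X^j$. The law of $X$ is the required outcome, and \eqref{eq:outcome} gives uniqueness.

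Suppose that $u$ and $\tilde u$ agree strictly before $\eta$, and mark the objects belonging to $\tilde u$ by a tilde. Then $\eta\wedge\eta_j=\eta\wedge\tilde\eta_j$, and $h_j=\tilde h_j$ on $[\eta_j<\eta]$. For bounded $\mcF_\eta$-measurable $\xi$,
\begin{align*}
\E^{\Prob_j}[\xi]=\E^{\Prob_{j-1}}\Big[\ett_{[\eta_j\geq\eta]}\xi+\ett_{[\eta_j<\eta]}\E^{\nu_j(h_j)}[\xi]\Big].
\end{align*}
The integrand is a universally measurable function of $B_{\cdot\wedge\eta}$ and is the same for both controls. By induction, $\Prob_j=\tilde\Prob_j$ on $\mcF_\eta$. Hence $B_{\cdot\wedge\eta\wedge\eta_j}$ has the same law under $S(u)$ and $S(\tilde u)$. Now let $j\to\infty$.
\end{proof}

The next result adapts \cite[Theorem~2.3]{NvH}.

\begin{prop}\label{prop:tower}
Let $u\in\mcU_t$ and $\eta\in\mcT_t$ with $\eta\leq\tau_1$. Then $J((\eta,B,\vv),u)$ is u.s.a.\ and
\begin{align*}
J(h,u)=\mcE_h\big[J((\eta,B,\vv),u)\big].
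\end{align*}
\end{prop}

\begin{proof}
Let $\mcR$ be the set of all $(\Prob,\Prob_0,\Prob_1,\dots)$ satisfying \eqref{eq:resp} and \eqref{eq:outcome}. Equality of two measures on $\mcF_{\eta_j}$ is a Borel condition, and conditional distributions can be chosen jointly Borel in the measure and the path \cite[Proposition~7.27]{BS}. So $\mcR$ is analytic by Assumption~\ref{ass:P}.a). The number $\xi(\omega'):=J((\eta(\omega'),\omega',\vv),u)$ is the supremum of $\E^\Prob[\Phi(B,\vv\circ u)]$ over the set $\mcR(\omega')$ of elements of $\mcR$ with $\Prob_0\in\mcP(\eta(\omega'),\omega',\vv)$. Thus $\xi$ is u.s.a.

We use two consequences of the fact that $\mcF_{\eta_j}$ is countably generated and contains $\mcF_\eta$. First, two measures that agree on $\mcF_\eta$ agree on $\mcF_{\eta_j}$ if and only if their conditional distributions given $\mcF_\eta$ do so a.s. Second, a conditional distribution of a measure $\mathbb Q$ given $\mcF_{\eta_j}$ is also one for $\mathbb Q^{\omega'}_\eta$, for $\mathbb Q$-a.e.\ $\omega'$.

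Take an element of $\mcR$ with $\Prob_0\in\mcP(h)$ and condition all its terms on $\mcF_\eta$. By these two facts and Assumption~\ref{ass:P}.b), the result lies in $\mcR(\omega')$ for a.e.\ $\omega'$. Hence $\E^\Prob[\Phi(B,\vv\circ u)]\leq\E^{\Prob_0}[\xi]$, which proves ``$\leq$''.

Conversely, fix $\mathbb Q\in\mcP(h)$ and $\eps>0$. Select, universally measurably in $\omega'_{\cdot\wedge\eta}$, an element of $\mcR(\omega')$ with expected cost at least $(\xi(\omega')-\eps)\wedge\eps^{-1}$. Paste each of its terms to $\mathbb Q$ at $\eta$. The two facts and Assumption~\ref{ass:P}.c) show that this gives a response at $h$ and an outcome of it. So $J(h,u)\geq\E^{\mathbb Q}[(\xi-\eps)\wedge\eps^{-1}]$, and we let $\eps\to0$.
\end{proof}

\section{A dynamic programming principle}\label{sec:dpp}
This section uses neither (D) nor (K). For $f:H\to[0,\infty]$ define
\begin{align*}
M_bf(h):=f(h\circ b),\qquad L_sf(h):=\mcE_h[f(s\vee t,B,\vv)],\qquad \mcA f:=G\wedge\inf_{b\in U_0}M_bf\wedge\inf_{s\in\bbT}L_sf.
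\end{align*}
The three terms of $\mcA f$ correspond to never intervening again, intervening now, and waiting until $s$. All these operators are monotone and preserve upper semi-analyticity.

We call a u.s.a.\ function $f$ \emph{attainable} if the following holds for every $(t,\vv)$. Whenever $g:\Omega\to[0,\infty]$ is $\mcF_t$-measurable with $g\geq f(t,\cdot,\vv)$, and $\eps>0$, there is a $u\in\Ue_t$ such that
\begin{align*}
J((t,\omega,\vv),u)\leq g(\omega)+\eps\qquad\text{for all }\omega\in\Omega.
\end{align*}

\begin{thm}\label{thm:W}
The function $W$ is u.s.a.\ and attainable, and $W=\mcA W$.
\end{thm}

For the proof we put $V^\alpha:=\mcA(\inf_{\alpha'<\alpha}V^{\alpha'})$ for countable ordinals $\alpha$, so that $V^0=G$, and $V:=\inf_\alpha V^\alpha$. Two lemmas are needed.

\begin{lem}\label{lem:V}
$V$ is u.s.a.\ and $V=\mcA V$. If $g$ is Borel and $g\geq V(t,\cdot,\vv)$, then $g\geq V^\alpha(t,\cdot,\vv)$ for some countable $\alpha$.
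\end{lem}

\begin{proof}
Let $\mathbb X$ be the product of $H$ with the discrete set of positive rationals. For $E\subset\mathbb X$ put
\begin{align*}
f_E(h):=\inf\{r:(h,r)\in E\},\qquad\Psi(E):=\{(h,r):\mcA f_E(h)<r\}.
\end{align*}
The map $\Psi$ is monotone. If $C\subset\mathbb Y\times\mathbb X$ is coanalytic, then $\{(y,h):f_{C_y}(h)<a\}$ is a countable union of coanalytic sets, so $f_{C_y}(h)$ is u.s.a.\ in $(y,h)$. The same is then true of $\mcA f_{C_y}(h)$. Thus $\Psi$ respects coanalytic sets.

Induction gives $\Psi^\alpha=\{(h,r):V^\alpha(h)<r\}$. By Theorem~\ref{thm:ind}, the set $\{(h,r):V(h)<r\}$ is coanalytic and is fixed by $\Psi$. This proves the first sentence. For the second, apply the observation after that theorem to the analytic set $\{((t,\omega_{\cdot\wedge t},\vv),r):\omega\in\Omega,\ g(\omega)<r\}$.
\end{proof}

\begin{lem}\label{lem:attain}
Every $V^\alpha$ is attainable.
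\end{lem}

\begin{proof}
The control $\emptyset$ shows that $G$ is attainable. By transfinite induction it suffices to show that attainability is preserved by countable infima, by $M_b$ with $b\in U_0$, and by $L_s$ with $s\in\bbT$.

\textbf{Step 1.} Let $g\geq\inf_if_i(t,\cdot,\vv)$, with each $f_i$ attainable. The sets $C_i:=\{f_i(t,\cdot,\vv)\leq g+\eps\}$ are coanalytic and cover $\Omega$. Novikov's theorem gives a Borel partition with $A_i\subset C_i$. After replacing $A_i$ by $\{\omega:\omega_{\cdot\wedge t}\in A_i\}$ we may assume that $A_i\in\mcF_t$. Apply the attainability of $f_i$ to the function that equals $g+\eps$ on $A_i$ and $\infty$ elsewhere. Joining the resulting controls by (E4) gives, by locality, a control with cost at most $g+2\eps$.

\textbf{Step 2.} If $g\geq M_bf(t,\cdot,\vv)$, use the attainability of $f$ at $(t,\vv\circ(t,b))$, followed by (E2) and \eqref{eq:impulse}.

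\textbf{Step 3.} Let $g\geq L_sf(t,\cdot,\vv)$. We may assume that $s>t$, since otherwise $L_sf=f$ at time $t$. Apply Lemma~\ref{lem:reflect} to $f(s,\cdot,\vv)$ and
\begin{align*}
K:=\big\{(\Prob\circ B_{\cdot\wedge s}^{-1},g(\omega)):\omega\in\Omega,\ \Prob\in\mcP(t,\omega,\vv)\big\}.
\end{align*}
Then $\tilde g:=\tilde f(B_{\cdot\wedge s})$ is $\mcF_s$-measurable, dominates $f(s,\cdot,\vv)$ and satisfies $\mcE_{(t,\omega,\vv)}[\tilde g]\leq g(\omega)$ for all $\omega$. Choose $u\in\Ue_s\subset\Ue_t$ with $J((s,\cdot,\vv),u)\leq\tilde g+\eps$. Proposition~\ref{prop:tower} gives $J((t,\cdot,\vv),u)\leq g+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
By the two lemmas $V$ has all the stated properties, so it remains to show that $V=W$. Attainability, with $g:=V(h)$ on $\Omega^{t,\omega}$ and $g:=\infty$ elsewhere, gives $W(h)\leq V(h)$.

Conversely, consider the property of $u\in\mcU_t$ that $V(h)\leq J(h,u)$ for all histories $h$ at time $t$. It holds for $\emptyset$ because $V\leq G$. It is preserved by (E2), by $V\leq M_bV$ and \eqref{eq:impulse}. It is preserved by (E3), by $V\leq L_sV$ and Proposition~\ref{prop:tower}. It is preserved by (E4), by locality. Hence $V\leq W$.
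\end{proof}

The usual form of the DPP involves stopping times. For $F:H\to(-\infty,\infty]$ bounded below and $\tau\in\bar\mcT_t$, let
\begin{align*}
R^F_\tau(\vv):=\ett_{[\tau=\infty]}\Phi(B,\vv)+\ett_{[\tau\leq T]}\inf_{b\in U}F((\tau,B,\vv)\circ b),\qquad\mcS F(h):=\inf_{\tau\in\bar\mcT_t}\mcE_h[R^F_\tau(\vv)].
\end{align*}
For additive $\Phi$, subtracting the past intervention costs turns $F=\mcS F$ into the recursion of \cite[Theorem~3.2]{P22}.

\begin{lem}\label{lem:sub}
If $F:H\to[0,\infty]$ is universally measurable and $F\leq\mcS F$, then $\mcS F\leq W$.
\end{lem}

\begin{proof}
For $u\in\mcU_t$ put $\zeta:=\ett_{[N=0]}\Phi(B,\vv)+\ett_{[N\geq1]}F(h_1)$ and $J^F(h,u):=\mcE_h[\zeta]$. Then $F(h)\leq\mcS F(h)\leq J^F(h,u)$, so it is enough to prove that $J^F\leq J$ on elementary controls. This is clear for (E1), and (E4) follows from locality. For (E2),
\begin{align*}
J^F(h,(t,b)\circ u)=F(h\circ b)\leq J^F(h\circ b,u)\leq J(h\circ b,u)=J(h,(t,b)\circ u).
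\end{align*}
For (E3), condition $\Prob\in\mcP(h)$ on $\mcF_s$. Assumption~\ref{ass:P}.b), the inequality at time $s$ and Proposition~\ref{prop:tower} give $\E^\Prob[\zeta]\leq\E^\Prob[J((s,B,\vv),u)]\leq J(h,u)$.
\end{proof}

\section{Value of the game}\label{sec:value}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:P} and \ref{ass:cost} hold, together with (D) or (K). Then:
\begin{enumerate}[i)]
\item The game has a value, and elementary controls suffice: $Z=Y=W$. This function is u.s.a.
\item For all $h\in H$,
\begin{align}\label{eq:dpp}
Y(h)=\inf_{\tau\in\bar\mcT_t}\mcE_h[R^Y_\tau(\vv)]=\sup_{\Prob\in\mcP(h)}\inf_{\tau\in\bar\mcT_t}\E^\Prob[R^Y_\tau(\vv)].
\end{align}
Moreover, $Y$ is the largest universally measurable $F:H\to[0,\infty]$ with $F\leq\mcS F$.
\item Under (K), $Y$ is upper semicontinuous and the supremum defining $Z$ is attained.
\end{enumerate}
\end{thm}

We say that a selector $\nu$ is \emph{$\eps$-good} if
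\begin{align}\label{eq:good}
\E^{\nu(h)}[R^W_\tau(\vv)]\geq W(h)-\eps\qquad\text{for all }h\in H,\ \tau\in\bar\mcT_t.
\end{align}
We first construct such selectors and then combine them into a strategy. The starting point is stopping on a grid. For $\Prob\in\mcP(h)$ put
\begin{align*}
I_n(h,\Prob):=\inf_{\eta\in\mcT_t}\E^\Prob[W(\up\eta,B,\vv)],\qquad\widehat W_n(h):=L_{\up t}W(h).
\end{align*}

\begin{lem}\label{lem:grid}
The following hold.
\begin{enumerate}[i)]
\item $I_n$ is u.s.a.\ on the graph of $\mcP$. If $W$ is bounded and upper semicontinuous on each $H^\kappa$, then $I_n(h,\cdot)$ is upper semicontinuous.
\item $W(h)\leq\sup_{\Prob\in\mcP(h)}I_n(h,\Prob)\leq G(h)$.
\item $\E^\Prob[\widehat W_n(\eta,B,\vv)]\geq I_n(h,\Prob)$ for all $\Prob\in\mcP(h)$ and $\eta\in\mcT_t$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s_0<\dots<s_m=T$ be the points of $\bbT^n\cap[t,T]$ and put $W_i:=W(s_i,B,\vv)$. Since $W\leq G$, Proposition~\ref{prop:tower} with $u=\emptyset$ gives $\E^\Prob[W_i]\leq G(h)<\infty$ for $\Prob\in\mcP(h)$. This also proves the upper bound in ii).

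i) For $\mcF_{s_i}$-measurable $p_i:\Omega\to[0,1]$ with $p_m=1$, consider
\begin{align}\label{eq:random}
\E^\Prob\Big[\sum_{i=0}^mW_i\,p_i\prod_{l<i}(1-p_l)\Big].
\end{align}
This is the average, over $x\in(0,1)$, of the expected payoffs of the stopping times $\min\{s_i:\prod_{l\leq i}(1-p_l)\leq x\}$. So it is at least $I_n(h,\Prob)$. Every stopping time on the grid is obtained by taking the $p_i$ to be indicators.

Now restrict $p_i$, $i<m$, to the countably many continuous functions $1\wedge k\operatorname{dist}(B_{\cdot\wedge s_i},O^c)$, where $k\geq1$ and $O$ is a finite union of sets from a countable base of $\Omega$. Under any $\Prob$ these approximate every $\mcF_{s_i}$-measurable indicator in probability. By dominated convergence, $I_n$ is the infimum of \eqref{eq:random} over this countable family, which depends on $h$ only through $\up t$. Both claims follow.

ii) Fix $\eps>0$ and recall that $W\leq L_sW$ for $s\in\bbT$. Choose a measure in $\mcP(h)$ under which $W_0$ has mean at least $W(h)-\eps$. For $i=0,\dots,m-1$ in turn, paste at $s_i$ a selector that is $\eps$-optimal in the definition of $L_{s_{i+1}}W$. The resulting $\Prob\in\mcP(h)$ satisfies $\E^\Prob[W_{i+1}|\mcF_{s_i}]\geq W_i-\eps$. Optional sampling gives $I_n(h,\Prob)\geq W(h)-(m+1)\eps$.

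iii) By Assumption~\ref{ass:P}.b), $\E^\Prob[W(\up\eta,B,\vv)|\mcF_\eta]\leq\widehat W_n(\eta,B,\vv)$ a.s.
\end{proof}

\begin{lem}\label{lem:D}
Under (D) there is an $\eps$-good selector for every $\eps>0$.
\end{lem}

\begin{proof}
Proposition~\ref{prop:tower} gives $J(h,\tilde u)\geq\widehat W_n(h)$ for all $\tilde u\in\Ue_{\up t}$. Taking the infimum over $u$ and $b$ in (D), we obtain
\begin{align*}
\widehat W_n(h)\leq\inf_{b\in U}W(h\circ b)+e_n(h),\qquad h\in H.
\end{align*}
Also $\widehat W_n(T,B,\vv)=W(T,B,\vv)\leq\Phi(B,\vv)$. With $\eta:=\tau\wedge T$ it follows that $\widehat W_n(\eta,B,\vv)\leq R^W_\tau(\vv)+e_n(\eta,B,\vv)$. By Lemma~\ref{lem:grid}.iii),
\begin{align*}
\E^\Prob[R^W_\tau(\vv)]\geq I_n(h,\Prob)-e_n(h),\qquad\Prob\in\mcP(h),\ \tau\in\bar\mcT_t.
\end{align*}
Parts i) and ii) of that lemma give selectors $\nu^n$ with $I_n(h,\nu^n(h))\geq W(h)-\eps/2$. Let $n(h)$ be the first $n$ with $e_n(h)\leq\eps/2$. Then $\nu(h):=\nu^{n(h)}(h)$ is $\eps$-good.
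\end{proof}

\begin{lem}\label{lem:compact}
If every $\mcP(h)$ is weakly compact and $W$ is bounded and upper semicontinuous on each $H^\kappa$, then there is a $0$-good selector.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:grid}, the sets $\{\Prob\in\mcP(h):I_n(h,\Prob)\geq W(h)\}$ are compact and non-empty. They decrease in $n$ because the grids are nested. So the upper semicontinuous function $\inf_nI_n(h,\cdot)$ has a maximum of at least $W(h)$. Since $\inf_nI_n$ is u.s.a., there is a selector $\nu$ of maximizers. For $\eta\in\mcT_t$ we have $\up\eta\to\eta$, and the reverse Fatou lemma gives
\begin{align*}
\E^{\nu(h)}[W(\eta,B,\vv)]\geq\limsup_{n\to\infty}\E^{\nu(h)}[W(\up\eta,B,\vv)]\geq W(h).
\end{align*}
By upper semicontinuity, the inequality $W\leq M_bW$ extends from $b\in U_0$ to all $b\in U$. Hence $R^W_\tau(\vv)\geq W(\tau\wedge T,B,\vv)$, and \eqref{eq:good} holds with $\eps=0$.
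\end{proof}

\begin{lem}\label{lem:K}
Condition (K) implies the hypotheses of Lemma~\ref{lem:compact}.
\end{lem}

\begin{proof}
Taking $h^i=h$ shows that $\mcP(h)$ is compact. Call $f\geq0$ regular if it is bounded and upper semicontinuous on each $H^\kappa$. Let $f$ be regular, $h^i=(t^i,\omega^i,\vv^i)\to h$ and $\Prob^i\in\mcP(h^i)$. Along any subsequence with $\Prob^i\to\Prob\in\mcP(h)$, the portmanteau theorem gives
\begin{align*}
\limsup_i\E^{\Prob^i}[f(s\vee t^i,B,\vv^i)]\leq\E^\Prob[f(s\vee t,B,\vv)]\leq L_sf(h).
\end{align*}
So $L_sf$ is regular. The same argument applies to $G$. Thus $V^k$ is regular for every finite $k$, and so is the decreasing limit $V^*:=\inf_kV^k$.

Fix $h$ and $s$. Let $\Prob^k$ attain $L_sV^k(h)$ and let $\Prob\in\mcP(h)$ be a limit point. For every $m$,
\begin{align*}
\inf_kL_sV^k(h)\leq\liminf_k\E^{\Prob^k}[V^m(s\vee t,B,\vv)]\leq\E^\Prob[V^m(s\vee t,B,\vv)].
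\end{align*}
Letting $m\to\infty$ shows that $\inf_kL_sV^k=L_sV^*$. Hence $\mcA V^*=V^*$, the iteration is constant from there on, and $W=V=V^*$.
\end{proof}

\begin{lem}\label{lem:chain}
If $\nu_j$ is $\eps_j$-good for each $j\geq0$, then the strategy $S$ of Lemma~\ref{lem:strat} satisfies
\begin{align*}
\E^{S(u)}[\Phi(B,\vv\circ u)]\geq W(h)-\sum_{j\geq0}\eps_j\qquad\text{for all }u\in\mcU_t.
\end{align*}
\end{lem}

\begin{proof}
Let $(\Prob_j)$ be the response to $u$ and $\Prob:=S(u)$. We may assume that the expected cost is finite. Put
\begin{align*}
\xi_j:=\ett_{[N\geq j]}W(h_j)+\ett_{[N<j]}\Phi(B,\vv\circ u).
\end{align*}
Then $\xi_0=W(h)$, and $\xi_j$ is a universally measurable function of $B_{\cdot\wedge\eta_j}$, where $\eta_0:=t$.

Fix $\omega'\in\Omega^{t,\omega}$ and consider the set $\Omega^{\eta_j(\omega'),\omega'}$. If $N(\omega')<j$, this set is a single path, on which $\xi_{j+1}=\xi_j$. Otherwise, on this set $[u]_j$ is constant, $\tau_{j+1}$ agrees with $\tau:=\tau_{j+1}\vee\eta_j(\omega')\in\bar\mcT_{\eta_j(\omega')}$, and $\xi_{j+1}\geq R^W_\tau(\vv\circ[u]_j(\omega'))$. In both cases $\E^{\nu_j(h_j(\omega'))}[\xi_{j+1}]\geq\xi_j(\omega')-\eps_j$. Therefore
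\begin{align*}
\E^\Prob[\xi_{j+1}]=\E^{\Prob_j}[\xi_{j+1}]\geq\E^{\Prob_j}[\xi_j]-\eps_j=\E^\Prob[\xi_j]-\eps_j.
\end{align*}
Iterating and using $W\leq G$, we find that
\begin{align*}
W(h)-\sum_{j\geq0}\eps_j\leq\E^\Prob[\xi_k]\leq\E^\Prob[\Phi(B,\vv\circ u)]+\E^\Prob\big[\ett_{[N\geq k]}G(h_k)\big]
\end{align*}
for every $k$. The claim follows from \eqref{eq:transv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:D}--\ref{lem:K} there are $\eps$-good selectors for all $\eps>0$, and under (K) also for $\eps=0$. Lemma~\ref{lem:chain} with $\eps_j:=2^{-j-1}\eps$ gives $Z\geq W$, with attainment under (K). Since $Z\leq Y\leq W$, parts i) and iii) follow from Theorem~\ref{thm:W} and Lemma~\ref{lem:K}. By \eqref{eq:good},
\begin{align*}
W(h)\leq\sup_{\Prob\in\mcP(h)}\inf_{\tau\in\bar\mcT_t}\E^\Prob[R^W_\tau(\vv)]\leq\mcS W(h).
\end{align*}
Lemma~\ref{lem:sub} with $F=W$ now gives $\mcS W\leq W$, which proves \eqref{eq:dpp}. The same lemma gives maximality.
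\end{proof}

\section{A verification theorem and the role of the intervention cost}\label{sec:verif}
Without intervention costs the DPP may have many solutions; for example, $\mcS0=0$. A fixed cost restores uniqueness. This was shown among bounded uniformly continuous functions in \cite[Proposition~5.1]{P22}. A scaling argument in the spirit of Hanouzet and Joly \cite{HJ} removes all regularity from that statement and gives a rate.

\begin{prop}\label{prop:unique}
In the setting of Theorem~\ref{thm:main}, let $\Phi$ be additive with $\varphi\leq C$ and $c\geq\delta>0$. Put $\bar c(h):=\sum_{j=1}^\kappa c(\omega,[\vv]_j)$ on $H^\kappa$. Then $Y$ is the only solution of $F=\mcS F$ with $F-\bar c$ bounded below. If $0\leq F-\bar c\leq C$, then $|\mcS^kF-Y|\leq Cq^k$, where $q:=C/(C+\delta)$.
\end{prop}

\begin{proof}
We have $\mcS(\bar c+f)=\bar c+\mcS_0f$, where
\begin{align*}
\mcS_0f(h):=\inf_{\tau\in\bar\mcT_t}\mcE_h\Big[\ett_{[\tau=\infty]}\varphi(B,\vv)+\ett_{[\tau\leq T]}\inf_{b\in U}\big\{f((\tau,B,\vv)\circ b)+c(B,\vv\circ(\tau,b))\big\}\Big].
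\end{align*}
Clearly $0\wedge(\inf f+\delta)\leq\mcS_0f\leq C$. So $\mcS_0$ preserves the class of $[0,C]$-valued functions, and this class contains every fixed point that is bounded below. In particular it contains $Y-\bar c$.

Let $f,g$ be in this class, with $g\geq(1-\theta)f$ for some $\theta\in[0,1]$. Since $f\leq q(f+c)$, we have $g+c\geq(1-q\theta)(f+c)$. Monotonicity and positive homogeneity of $\mcE_h$ give $\mcS_0g\geq(1-q\theta)\mcS_0f$. Starting from $\theta=1$, we obtain $\mcS_0^kf-\mcS_0^kg\leq Cq^k$. Both claims follow by symmetry.
\end{proof}

We turn to the continuity hypotheses of \cite{P22}. For $h=(t,\omega,\vv)$ and $h'=(t,\omega',\vv')$ in $H^\kappa$ with the same $t$, let
\begin{align*}
\mathbf d(h,h'):=\|\omega-\omega'\|+\sum_{j=1}^\kappa\big(\|\omega_{\cdot\wedge t_j}-\omega'_{\cdot\wedge t'_j}\|+|t_j-t'_j|+d_U(b_j,b'_j)\big).
\end{align*}

\begin{defn}\label{def:uc}
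The game is \emph{uniformly continuous} if $\Phi$ is additive, $\varphi$ and $c$ are bounded, and:
\begin{enumerate}[(U1)]
\item for all $k,\kappa$ there is a bounded modulus of continuity $\rho$ with $|Y^k(h)-Y^k(h')|\leq\rho(\mathbf d(h,h'))$ for all such pairs $h,h'\in H^\kappa$;
\item $\sup_{h\in H}\mcE_h\big[1\wedge\sup_{t\leq r\leq(t+\eps)\wedge T}|B_r-B_t|\big]\to0$ as $\eps\to0$.
\end{enumerate}
\end{defn}

The games in \cite{P22} are of this kind. Property (U1) follows from Assumptions~2.6 and 2.8 there (see its Lemma~3.5), and (U2) from Assumption~2.9.

\begin{thm}\label{thm:threshold}
Let $\delta_\kappa\geq0$ for $\kappa\geq1$.
\begin{enumerate}[i)]
\item Suppose that $\sum_\kappa\delta_\kappa=\infty$. Then every uniformly continuous game that satisfies Assumption~\ref{ass:P} and has $c\geq\delta_\kappa$ on $\Omega\times D^\kappa$ satisfies (D), and hence has a value. If, in addition, each $\mcP(h)$ is weakly compact, then the adversary has an optimal strategy.
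\item Suppose that $\sum_\kappa\delta_\kappa<\infty$. Then there is a uniformly continuous game that satisfies Assumption~\ref{ass:P}, has $c=\delta_\kappa$ and $\varphi$ Lipschitz on each $\Omega\times D^\kappa$, and has no value.
\end{enumerate}
\end{thm}

The optimal strategy in \cite[Theorem~5.2]{P22} required a second compactness hypothesis, on the sets of measures associated with general controls. Part i) does not.

\begin{proof}[Proof of i)]
Let $h\in H^\kappa$ and $s\in[t,T]$, and recall that $\omega$ is constant after $t$. We write $o(1)$ for terms that vanish as $s-t\to0$, uniformly in all variables except $k$ and $\kappa$. The letter $\rho$ stands for a bounded modulus depending on $k$ and $\kappa$. With $\Delta:=s-t+\sup_{t\leq r\leq s}|B_r-B_t|$, property (U2) gives $\mcE_h[\rho(2\Delta)]=o(1)$.

\textbf{Step 1.} We show by induction on $k$ that
\begin{align}\label{eq:time}
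Y^k(s,\omega,\vv)\leq Y^k(h)+o(1).
\end{align}
Take $u\in\mcU^k_t$, put $\eta:=\tau_1\wedge s$ and work on $\Omega^{t,\omega}$. On $[\tau_1\geq s]$, property (U1) gives
\begin{align*}
J((\eta,B,\vv),u)\geq Y^k(s,B,\vv)\geq Y^k(s,\omega,\vv)-\rho(\Delta).
\end{align*}
The set $[\tau_1<s]$ is empty if $k=0$. On it, \eqref{eq:impulse}, the induction hypothesis and (U1) give
\begin{align*}
J((\eta,B,\vv),u)&\geq Y^{k-1}(h_1)\geq Y^{k-1}(s,B_{\cdot\wedge\eta},\vv\circ(\eta,\beta_1))-o(1)\\
&\geq Y^{k-1}((s,\omega,\vv)\circ\beta_1)-\rho(2\Delta)-o(1)\geq Y^k(s,\omega,\vv)-\rho(2\Delta)-o(1).
\end{align*}
Proposition~\ref{prop:tower} now yields \eqref{eq:time}. Together with (U1), this gives, for all $b\in U$,
\begin{align}\label{eq:delay}
\mcE_h\big[Y^k((s,B,\vv)\circ b)\big]\leq Y^k(s,\omega,\vv\circ(t,b))+o(1)\leq Y^k(h\circ b)+o(1).
\end{align}

\textbf{Step 2.} We show that $W\leq Y^k$ for all $k$. This is clear for $Y^0=G$, so suppose that $W\leq Y^{k-1}$. Then $W\leq M_bW\leq M_bY^{k-1}$ for $b\in U_0$, and $W\leq M_bY^{k-1}$ extends to all $b\in U$ by (U1). By \eqref{eq:delay} there are numbers $\gamma_n\to0$ with
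\begin{align*}
\widehat W_n\leq\inf_{b\in U}M_bY^{k-1}+\gamma_n\quad\text{on }H^\kappa.
\end{align*}
Let $u\in\mcU^k_t$. Then $J((\eta_1,B,\vv),u)\geq\widehat W_n(\eta_1,B,\vv)-\gamma_n$. On $[N\geq1]$ this follows from \eqref{eq:impulse}, and on $[N=0]$ from $W\leq G$. Proposition~\ref{prop:tower} and Lemma~\ref{lem:grid}.ii),\,iii) give $J(h,u)\geq W(h)-\gamma_n$. Hence $W\leq Y^k$.

\textbf{Step 3.} We show that $Y^k\to Y$ uniformly on $H^\kappa$, following \cite[Lemma~3.4]{P22}. Let $C:=\sup\varphi$. It suffices to consider $u\in\mcU_t$ with $J(h,u)\leq G(h)$. Every outcome $\Prob$ of such a control satisfies $\Prob[N>k]\sum_{j=\kappa+1}^{\kappa+k}\delta_j\leq C$.

A response to $[u]_k$ has the single outcome $\Prob_k$. Using a selector, continue $\Prob_0,\dots,\Prob_k$ to a response to $u$, and let $\Prob$ be an outcome of the latter. Let $\zeta$ be obtained from $\Phi(B,\vv\circ[u]_k)$ by replacing the term $\varphi$ by $C$ on $[N>k]$. Then $\zeta$ is $\mcF_{\eta_{k+1}}$-measurable, so
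\begin{align*}
\E^{\Prob_k}[\Phi(B,\vv\circ[u]_k)]\leq\E^{\Prob_k}[\zeta]=\E^\Prob[\zeta]\leq J(h,u)+C\,\Prob[N>k].
\end{align*}
Thus $0\leq Y^k-Y\leq C^2/\sum_{j=\kappa+1}^{\kappa+k}\delta_j$ on $H^\kappa$ for large $k$, and the bound tends to $0$.

\textbf{Step 4.} Steps 2 and 3 give $W=Y$. By uniform convergence, (U1), \eqref{eq:time} and \eqref{eq:delay} hold with $W$ in place of $Y^k$. Since $Y\leq M_bY$ for all $b\in U$, we obtain $\widehat W_n\leq\inf_{b\in U}M_bW+\gamma_{n,\kappa}$ on $H^\kappa$, where $\gamma_{n,\kappa}\to0$ as $n\to\infty$.

Let $s:=\up t$. The function $W(s,\cdot,\vv)$ is continuous, so Theorem~\ref{thm:W} provides a $\tilde u\in\Ue_s$ with $J((s,\cdot,\vv),\tilde u)\leq W(s,\cdot,\vv)+1/n$. By Proposition~\ref{prop:tower}, $J(h,\tilde u)\leq\widehat W_n(h)+1/n$. Hence (D) holds with $e_n:=\gamma_{n,\kappa}+1/n$ on $H^\kappa$.

Finally, for $s\in\bbT\cap[t,T]$ we have $W(h)\leq L_sW(h)\leq W(s,\omega,\vv)+o(1)$. Approximating a general $s$ from the right and using \eqref{eq:time}, we get $|W(s,\omega,\vv)-W(h)|=o(1)$ for all $s\in[t,T]$. With (U1) this shows that $W$ is continuous. It is also bounded on each $H^\kappa$, so Lemmas~\ref{lem:compact} and \ref{lem:chain} give the last assertion.
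\end{proof}

\begin{proof}[Proof of ii)]
Let $d=1$ and $T=2$, and let $U$ be a single point. Let $\mcP(h)$ consist of the Dirac masses at those paths in $\Omega^{t,\omega}$ that are piecewise linear on $[t,2]$, with finitely many pieces and slopes in $\{0\}\cup\{1+1/n:n\geq2\}$. The graph is a countable union of continuous images of Borel sets, and stability under conditioning and pasting is clear. The continuations are $2$-Lipschitz, which gives tightness and (U2).

For $2\leq n\leq\infty$ put $\omega^n_r:=(1+1/n)(r-1/n)^+$, where $1/\infty:=0$. Since $\omega^n\to\omega^\infty$, the set
\begin{align*}
Q:=\big(C([0,1])\times\{0\}\big)\cup\bigcup_{2\leq n\leq\infty}\{\omega^n|_{[0,1]}\}\times[1/n,2]
\end{align*}
is closed. Let $\theta(\omega,r):=1\wedge\operatorname{dist}((\omega|_{[0,1]},r),Q)$ and $C:=1+\sum_\kappa\delta_\kappa$. Define $\varphi(\omega,\emptyset):=C$ and, for $\vv\in D^\kappa$ with $\kappa\geq1$,
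\begin{align*}
c(\omega,\vv):=\delta_\kappa,\qquad\varphi(\omega,\vv):=C\Big(1-\theta(\omega,t_1)\sum_{j=1}^\kappa(2-t_j)\Big)^+.
\end{align*}
Then $\varphi$ is bounded, and it is Lipschitz on each $\Omega\times D^\kappa$. The outcomes of any $u\in\mcU^k_t$ are the elements of $\mcP(h)$, and the admissible increments after $t$ do not depend on the past. A control can therefore be transferred from $h$ to $h'$ by letting it react to the same increments. This proves (U1).

We evaluate the game at the initial history $(0,0,\emptyset)$. Let $u\in\mcU_0$. If $\tau_1\equiv0$, then the cost is at least $C$ on every path. Otherwise $\tau_1>0$ everywhere, and we choose a finite $n\geq2$ such that $\tau_1>1/n$ on the zero path. Since $\omega^n$ vanishes on $[0,1/n]$, also $\tau_1(\omega^n)>1/n$. On $\omega^n$ there is then either no intervention, or $\theta(\omega^n,\tau_1)=0$. The Dirac mass at $\omega^n$ is an outcome, so $Y\geq C$.

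Now let $S$ be a strategy, and let $S(\emptyset)$ be the Dirac mass at $\bar\omega$. Choose an irrational $r\in(0,1)$ such that $\bar\omega$ is linear on $[0,r]$. Then $\theta(\cdot,r)>0$ on $\Omega^{r,\bar\omega}$. Indeed, $\omega^n$ is not linear on $[0,r]$ when $0<1/n<r$, and $\omega^\infty$ has the inadmissible slope $1$. Let $u$ intervene once at time $r$ and then $\lceil1/\theta(B,r)\rceil$ times at time $1$, with no further intervention if $\theta(B,r)=0$. By non-anticipativity $S(u)$ is carried by $\Omega^{r,\bar\omega}$, so $\varphi=0$ a.s. Hence $Z\leq\sum_\kappa\delta_\kappa=C-1$.
\end{proof}

\section{Application to path-dependent zero-sum stochastic differential games}\label{sec:sdg}
\subsection{Borel costs and additive impulses}
Suppose that $\mcP(h)$ does not depend on $\vv$, satisfies Assumption~\ref{ass:P}.a)--c), and is tight for each $h$. An example is the family of laws of It\^o processes whose characteristics lie in a uniformly bounded, non-anticipative set $\Theta(r,B)$ with Borel graph, provided these sets of laws are non-empty \cite[Section~6]{CN}.

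Let $U\subset\R^m$ be closed, put $\xi^\vv_r:=\sum_{j:t_j\leq r}b_j$, and consider
\begin{align}\label{eq:borelcost}
\Phi(\omega,\vv):=\int_0^T\phi(r,\omega,\xi^\vv_r)dr+\psi(\omega,\xi^\vv_T)+\sum_j\ell(b_j).
\end{align}
Here $\phi,\psi,\ell$ are non-negative, finite and Borel. We assume that $\phi,\psi\leq\Lambda(\omega)$ for a Borel function $\Lambda$ with $\mcE_h[\Lambda^2]<\infty$ for all $h$. Both $\ell=0$ and $\ell(b)=|b|$ are allowed.

\begin{prop}\label{prop:borel}
In this setting, suppose either that $U=U_0$ is countable, or that $\ell$ is continuous and $\phi,\psi$ are uniformly continuous in $\xi$, uniformly in their other arguments. Then Assumptions~\ref{ass:P} and \ref{ass:cost} and condition (D) hold. In particular, the game has a value.
\end{prop}

\begin{proof}
By pasting, every term of a response lies in $\mcP(h)$, so responses are tight. Proposition~\ref{prop:tower} applies with $u=\emptyset$ and with $\Lambda$ or $\Lambda^2$ as the cost. For an outcome $\Prob$ it gives
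\begin{align*}
\E^\Prob\big[\mcE_{h_k}[\Lambda]^2\big]\leq\E^{\Prob_k}\big[\mcE_{h_k}[\Lambda^2]\big]\leq\mcE_h[\Lambda^2].
\end{align*}
The function $G$ is finite, and $G(h_k)\leq\Phi(B,\vv\circ u)+(T+1)\mcE_{h_k}[\Lambda]$. So \eqref{eq:transv} follows from dominated convergence and the Cauchy--Schwarz inequality.

If $N<\infty$ on every path, then $J(h,u)=\mcE_h[\Phi(B,\vv\circ u)]$. Indeed, constant sequences in $\mcP(h)$ are responses, and every outcome satisfies $\E^\Prob[\Phi]=\lim_j\E^{\Prob_j}[\ett_{[N\leq j]}\Phi]$.

Fix $n$, $h$, $b\in U$ and $u\in\Ue_t$, and let $s:=\up t$. Choose $b'\in U_0$ such that replacing one impulse $b$ by $b'$ never changes $\Phi$ by more than $1/n$. The property that a control $u'\in\mcU_r$ satisfies $u'\vee s\in\Ue_{r\vee s}$ is preserved by (E1)--(E4). Hence $\tilde u:=(s,b')\circ(u\vee s)\in\Ue_s$. The delay changes $\xi$ only on $[t,s)$, so
\begin{align*}
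\Phi(B,\vv\circ\tilde u)\leq\Phi(B,\vv\circ(t,b)\circ u)+1/n+2^{-n}T\Lambda.
\end{align*}
Thus (D) holds with $e_n(h):=1/n+2^{-n}T\,\mcE_h[\Lambda]$.
\end{proof}

\begin{rem}\label{rem:trunc}
Truncation can fail here. Let $U=\{1\}$, $\phi=\ell=0$ and $\psi(\omega,\xi):=\ett_{[\xi\neq n(\omega)]}$, where $n:\Omega\to\mathbb N$ is Borel. Suppose that for each $k$ some measure available at time $0$ makes $n>k$ a.s. When the volatility ranges over a non-trivial interval, a suitable function of the quadratic variation has this property. At the initial history, $Y^k=1$ for every $k$, whereas $Y=0$.
\end{rem}

\subsection{Controlled SDEs with continuous coefficients}
Let $A$ be a compact metric space. Given $x_0\in\R^d$ and $\Gamma:H\times U\to\R^d$, the state produced by $\omega$ and $\vv$ is
\begin{align*}
X^\vv_r(\omega):=x_0+\omega_r+\sum_j\ett_{[t_j\leq r]}\Gamma\big((t_j,\omega,[\vv]_{j-1}),b_j\big).
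\end{align*}
Between interventions, the adversary steers the continuous part of the state with an $A$-valued control $\alpha$, in the weak sense:
\begin{align}\label{eq:sde}
dB_r=\mu((r,B,\vv),\alpha_r)dr+\sigma((r,B,\vv),\alpha_r)d\widetilde B_r,
\end{align}
where $\widetilde B$ is a Brownian motion. The cost is
\begin{align*}
\Phi(\cdot,\vv):=\int_0^T\phi(r,X^\vv_r)dr+\psi(X^\vv_T)+\sum_j\ell\big(t_j,X^{[\vv]_{j-1}}_{t_j},b_j\big).
\end{align*}

\begin{ass}\label{ass:sde}
The map $\Gamma$ is continuous. The maps $\mu:H\times A\to\R^d$ and $\sigma:H\times A\to\R^{d\times d}$ are bounded and continuous, and each set $\Theta(h):=\{(\mu,\sigma\sigma^\top)(h,a):a\in A\}$ is convex. The functions $\phi,\psi,\ell$ are non-negative, bounded and upper semicontinuous.
\end{ass}

The continuity requirement is met if the coefficients depend on the history continuously through $(t,X_t,X\ett_{[0,t]})\in[0,T]\times\R^d\times L^1$. By induction on $\kappa$, this triple is a continuous function on $H^\kappa$.

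We let $\mcP(h)$ be the set of laws carried by $\Omega^{t,\omega}$ under which $B$ is an It\^o process on $[t,T]$ whose drift and diffusion matrix lie in $\Theta(r,B,\vv)$ a.e. By convexity, measurable selection and martingale representation, these are the laws of the weak solutions of \eqref{eq:sde}. An outcome of $u$ follows these dynamics up to time $\lim_j\eta_j$, with $u$ acting in feedback form.

\begin{prop}\label{prop:sde}
Under Assumption~\ref{ass:sde}, Assumptions~\ref{ass:P} and \ref{ass:cost} and condition (K) hold. Hence the game has a value, the value satisfies \eqref{eq:dpp}, and the adversary has an optimal strategy.
\end{prop}

\begin{proof}
For fixed $\vv$, the sets $\mcP(h)$ are non-empty and stable under conditioning and pasting by \cite[Lemma~2.10 and Section~6]{CN}. Under every term of a response, $B$ has uniformly bounded characteristics after $t$, so responses are tight. For the same reason $\Prob^i\in\mcP(h^i)$ is a tight sequence when $h^i\to h$.

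We next show that the graph of $\mcP$ is closed; for fixed $\vv$, compare \cite[Theorem~4.4]{CN}. For $f\in C^\infty_c(\R^d)$ let
\begin{align*}
\mathcal H^f(h)&:=\max_{(m,a)\in\Theta(h)}\big\{m\cdot\nabla f(\omega_t)+\tfrac12\operatorname{tr}(aD^2f(\omega_t))\big\},\\
M^{f,h}_s&:=f(B_{s\vee t})-\int_t^{s\vee t}\mathcal H^f(r,B,\vv)dr.
\end{align*}
A measure carried by $\Omega^{t,\omega}$ lies in $\mcP(h)$ if and only if every $M^{f,h}$ is a supermartingale. Necessity follows from It\^o's formula. For sufficiency, the Doob--Meyer decomposition for $f$ and $-f$ shows that $f(B)$ is a semimartingale on $[t,T]$ whose drift has a density between $-\mathcal H^{-f}$ and $\mathcal H^f$. Hence $B$ is an It\^o process, with characteristics $(m_r,a_r)$, say. Outside a single null set,
\begin{align*}
m_r\cdot\nabla f(B_r)+\tfrac12\operatorname{tr}(a_rD^2f(B_r))\leq\mathcal H^f(r,B,\vv)
\end{align*}
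for all $f$ in a countable $C^2$-dense family. Since $\Theta(r,B,\vv)$ is compact and convex, separation gives $(m_r,a_r)\in\Theta(r,B,\vv)$.

The map $(h,\omega')\mapsto M^{f,h}_s(\omega')$ is bounded and continuous. So the inequalities $\E^\Prob[g(M^{f,h}_{s'}-M^{f,h}_s)]\leq0$, for $s\leq s'$ and bounded continuous $\mcF_s$-measurable $g\geq0$, are closed conditions on $(h,\Prob)$. So is $\E^\Prob[1\wedge\|B_{\cdot\wedge t}-\omega\|]=0$. The graph is therefore closed. This gives Assumption~\ref{ass:P}.a) and the second half of (K).

Finally, let $(\omega^i,\vv^i)\to(\omega,\vv)$ in $\Omega\times D^\kappa$. The jump sizes converge. So do the states just before each intervention, the terminal states, and the states at every $r\notin\{t_1,\dots,t_\kappa\}$. By the reverse Fatou lemma, $\Phi$ is upper semicontinuous. It is additive with bounded $\varphi$ and $c$, which gives the rest of (K) and Assumption~\ref{ass:cost}.
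\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Azimzadeh} P.~Azimzadeh. A zero-sum stochastic differential game with impulses, precommitment, and unrestricted cost functions. \emph{Appl. Math. Optim.}, 79, 2019.
\bibitem{BCP} E.~Bayraktar, A.~Cosso and H.~Pham. Robust feedback switching control: dynamic programming and viscosity solutions. \emph{SIAM J. Control Optim.}, 54, 2016.
\bibitem{BY} E.~Bayraktar and S.~Yao. On the robust optimal stopping problem. \emph{SIAM J. Control Optim.}, 52, 2014.
\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.
\bibitem{CM} D.~Cenzer and R.~D. Mauldin. Inductive definability: measure and category. \emph{Adv. Math.}, 38, 1980.
\bibitem{Cosso} A.~Cosso. Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities. \emph{SIAM J. Control Optim.}, 51, 2013.
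\bibitem{CN} D.~Criens and L.~Niemann. Nonlinear continuous semimartingales. \emph{Electron. J. Probab.}, 28, 2023. arXiv:2204.07823.
\bibitem{Del} C.~Dellacherie. Transformations analytiques: th\'eor\`emes de capacitabilit\'e, de s\'eparation et d'it\'eration transfinie. \emph{S\'eminaire Initiation \`a l'Analyse}, 20, 1980--81.
\bibitem{DHH} B.~Djehiche, S.~Hamad\`ene and I.~Hdhiri. Stochastic impulse control of non-Markovian processes. \emph{Appl. Math. Optim.}, 61, 2010.
\bibitem{DMPS} L.~Dubins, A.~Maitra, R.~Purves and W.~Sudderth. Measurable, nonleavable gambling problems. \emph{Israel J. Math.}, 67, 1989.
\bibitem{HJ} B.~Hanouzet and J.-L. Joly. Convergence uniforme des it\'er\'es d\'efinissant la solution d'une in\'equation quasi variationnelle abstraite. \emph{C. R. Acad. Sci. Paris}, 286, 1978.
\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
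\bibitem{MS} A.~Maitra and W.~Sudderth. Borel stochastic games with lim sup payoff. \emph{Ann. Probab.}, 21:861--885, 1993.
\bibitem{Mosch} Y.~N. Moschovakis. \emph{Descriptive Set Theory}. North-Holland, 1980.
\bibitem{NvH} M.~Nutz and R.~van Handel. Constructing sublinear expectations on path space. \emph{Stochastic Process. Appl.}, 123, 2013.
\bibitem{NZ} M.~Nutz and J.~Zhang. Optimal stopping under adverse nonlinear expectation and related games. \emph{Ann. Appl. Probab.}, 25, 2015.
\bibitem{P21a} M.~Perninge. Finite horizon robust impulse control in a non-Markovian framework and related systems of reflected BSDEs. arXiv:2103.16272, 2021.
\bibitem{P21b} M.~Perninge. Zero-sum stochastic differential games of impulse versus continuous control by FBSDEs. arXiv:2112.09350, 2021.
\bibitem{P22} M.~Perninge. Non-Markovian impulse control under nonlinear expectation. arXiv:2206.14785, 2022. Statement numbers refer to this preprint.
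\bibitem{P25} M.~Perninge. Zero-sum stochastic differential games of impulse control with random intervention costs. arXiv:2505.07666, 2025.
\bibitem{P26a} M.~Perninge. A nonlinear Snell envelope representation for path-dependent controller-stopper games. arXiv:2606.10494, 2026.
\bibitem{P26b} M.~Perninge. Feedback stopping rules in path-dependent controller-stopper games. arXiv:2607.22882, 2026.
\end{thebibliography}
\end{document}
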